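\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\U{{\mathcal U}}
\def\eps{\varepsilon}

\begin{document}

\title[Extremes of random difference equations on the lattice]{Type I extremes for random difference equations on the lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the random field defined by $R_z=q+M_z\sum_y\pi(y)R_{z+y}$, $z\in\Z^d$. Here $q>0$, the $M_z$ are iid copies of a non--degenerate variable $0\le M\le1$, and $\pi$ is a probability whose support is finite and generates $\Z^d$. If $\P(M\ge1-\delta)$ is regularly varying at $0$ with positive index, or belongs to a specified class of lighter tails, the normalized maxima of the field over large cubes converge to the double exponential law. This holds in every dimension, with or without drift, and $M$ need not have a density. Assuming only that $-\ln\P(M\ge1-\delta)$ is regularly varying, we find the logarithmic tail of $R_0$ and the almost sure growth of the maxima, including the constants. As a consequence we prove, in all dimensions, S\'anchez-Mendoza's conjecture on the principal eigenvalue and the landscape function of the Anderson model whose potential has an atom or a power law at its lower endpoint $0$.
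\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the equation
\begin{equation}\label{field}
R_z=q+M_z\sum_{y}\pi(y)R_{z+y},\qquad z\in\Z^d,
\end{equation}
in which $q>0$ is a constant, $\pi$ is a finitely supported probability on $\Z^d$, and $(M_z)$ are iid copies of a random variable $M$ with values in $[0,1]$. For $d=1$ and $\pi(-1)=1$ it is the random difference equation
\begin{equation}\label{classical}
R_n=M_nR_{n-1}+q,
\end{equation}
whose stationary solution is called a perpetuity. Other choices of $\pi$ give recursions of higher order and spatial autoregressions such as $R_{i,j}=q+\frac12M_{i,j}(R_{i-1,j}+R_{i,j-1})$. If $\pi$ is the step law of simple random walk, then $R$ is, up to an affine change, the landscape function of the Anderson model, introduced by Filoche and Mayboroda \cite{fm}.

When the multiplier in \eqref{classical} is allowed to exceed $1$, Kesten's theorem \cite{kesten} gives a power tail, and de~Haan, Resnick, Rootz\'en and de~Vries \cite{dhrrdv} deduced a type~II limit for the maxima. The case $M\le1$, in which a type~I (Gumbel) limit is expected, was taken up by Hitczenko \cite{hit}. The obstacle he points to is the lack of precise tail estimates. The general results for $M\le1$ concern the logarithm of the tail \cite{gg,hw,k17,k18}, while exact asymptotics are available for Vervaat perpetuities and their relatives \cite{verber,ii}. A limit law for maxima is a statement about ratios of tail probabilities, and logarithmic estimates do not control these. This affects the argument in \cite[Section~3.1]{hit} (see Remark~3 below), and we do not use the results of that paper.

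For \eqref{field} less is known. A large value is now produced by a whole region, of unknown shape, in which $M$ is close to $1$. For the landscape function, S\'anchez-Mendoza \cite{sm} conjectured that its maximum over a large cube, multiplied by the principal eigenvalue, converges to an explicit constant. He proved the lower bound, and the full statement for $d=1$. Moments and correlations of the continuum landscape function are studied in \cite{dgm}. We know of no earlier limit law for the maxima of \eqref{field} in dimension $d\ge2$.

Under a regularity condition on $M$ near $1$ we prove such a law in every dimension, without any symmetry of $\pi$. We also identify both norming constants to first order and prove the conjecture of \cite{sm}. We never compute the exact tail. Instead we show that its logarithm obeys an approximate scaling relation, and then use convexity of $\ln(R-q)$ in the variables $1/M_z$ to turn that relation into a limit for ratios.

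Two ingredients have close relatives in the theory of random Schr\"odinger operators. Our coarse graining is in the spirit of \cite{dv,szn,bk01}. The idea of obtaining a Gumbel law by shifting the potential in the relevant region is used by Biskup and K\"onig \cite[Theorem~2.4]{bk16}, for eigenvalues with unbounded, doubly exponential potentials. In their setting a shift of the potential shifts the eigenvalue by the same amount. Here the response to a shift is not known in advance, and determining it is the main step.

\section{Extremal behavior}

Throughout, the support of $\pi$ is finite and generates $\Z^d$ as a group, and $M$ is non--degenerate. By $(R_z)$ we mean the smallest non--negative solution of \eqref{field}. It is stationary, and the proof of Lemma~\ref{local} shows that it is finite. Set
\[
\Lambda_n=[-n,n]^d\cap\Z^d,\qquad R_n^*=\max_{z\in\Lambda_n}R_z,\qquad p_\delta=\P(M\ge1-\delta).
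\]
We use two conditions, each with a parameter $0\le\alpha<\infty$.
\begin{itemize}
\item[(A)] $p_\delta>0$ for all $\delta>0$, and $-\ln p_\delta$ is regularly varying at $0$ with index $-\alpha$.
\item[(B)] As $\delta\to0$, $p_\delta\sim c\exp\{-\int_\delta^1g(s)\frac{ds}s\}$ for some $c>0$, where $g$ is locally integrable on $(0,1]$ and asymptotically equivalent at $0$ to a positive, non--increasing, regularly varying function of index $-\alpha$.
\end{itemize}
By Karamata's theorem (B) implies (A); we refer to \cite{bgt} for regular variation. By the representation theorem, (B) holds with $\alpha=0$ whenever $p_\delta$ is regularly varying with positive index. This includes all Beta laws and many discrete ones. It also holds if $p_\delta\sim c\,\delta^\beta\exp(-c'\delta^{-\alpha})$ with $\alpha,c'>0$. Every non--degenerate law with an atom at $1$ satisfies (A) with $\alpha=0$, but not (B). An atom at $0$ is always allowed.

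Let $m=\sum_y\pi(y)y$ and $\Sigma=\sum_y\pi(y)yy^{\mathsf T}$, and put
\[
\nu=\begin{cases}d/2,&m=0,\\(d+1)/2,&m\ne0,\end{cases}\qquad\qquad\rho=\nu+\alpha .
\]

\begin{thm}\label{gumbel}
Assume {\rm(B)}. There is a sequence $(b_n)$ such that, with $a_n=\rho\,d\,(\ln n)/b_n$,
\[
\P\big(a_n(R_n^*-b_n)\le t\big)\to\exp(-e^{-t}),\qquad n\to\infty,
\]
for all $t\in\R$. The marginal law is also in the Gumbel domain of attraction: for all $t\in\R$,
\begin{equation}\label{marginal}
\P\Big(R_0>x+\frac{tx}{\rho\,|\ln\P(R_0>x)|}\Big)\sim e^{-t}\,\P(R_0>x),\qquad x\to\infty.
\end{equation}
\end{thm}

To describe $b_n$, let $W$ be Brownian motion with covariance $\Sigma$, started at $0$. Put $Z=W$ if $m=0$. Otherwise put $Z_t=tm+\Pi W_t$, where $\Pi$ is the orthogonal projection onto $m^\perp$. Consider pairs $(D,w)$ in which $D\subset\R^d$ is bounded and open, and $w:D\to(0,\infty)$ is Borel, almost everywhere continuous, and bounded away from $0$ and $\infty$. With $\sigma_D$ the exit time of $Z$ from $D$, define
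\begin{equation}\label{chi}
\U(D,w)=E\int_0^{\sigma_D}e^{-\int_0^tw(Z_s)ds}\,dt,\qquad
\chi=\inf\Big\{\int_Dw^{-\alpha}:\ \U(D,w)\ge1\Big\}.
\end{equation}

\begin{thm}\label{logtail}
Assume {\rm(A)}. Then $0<\chi<\infty$ and
\[
\ln\P(R_0>qx)\sim\chi\,x^\nu\ln p_{1/x},\qquad x\to\infty.
\]
If $x_n$ satisfies $-\chi\,x_n^\nu\ln p_{1/x_n}\sim d\ln n$, then $R_n^*\sim qx_n$ almost surely. In particular, under {\rm(B)} we have $b_n\sim qx_n$. If $m=0$ and $\alpha=0$, then
\[
\chi=\omega_d\,d^{d/2}\sqrt{\det\Sigma},
\]
where $\omega_d$ is the volume of the unit ball.
\end{thm}

Now let $(\xi_z)$ be iid with values in $[0,\infty)$, and let $\Delta f(z)=\sum_{|y|=1}(f(z+y)-f(z))$. Consider $-\Delta+\xi$ on $\Lambda_n$ with zero boundary values. Let $\lambda_n$ be its smallest eigenvalue and $L_n=(-\Delta+\xi)^{-1}\mathbf1$ its landscape function. Let $\mu_d$ be the smallest Dirichlet eigenvalue of $-\sum_i\partial_i^2$ on the unit ball. Part (i) below is Conjecture~0 of \cite{sm}.

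\begin{cor}\label{landscape}
{\rm(i)} Suppose that either $0<\P(\xi_0=0)<1$, or $\P(\xi_0\le s)\sim cs^\beta$ as $s\downarrow0$ for some $c,\beta>0$. Then, for every $d\ge1$,
\[
\lambda_n\|L_n\|_\infty\to\frac{\mu_d}{2d}\quad\text{almost surely}.
\]
{\rm(ii)} In the second case there are constants $l_n$ such that $\frac12d^2(\ln n)\,(\|L_n\|_\infty/l_n-1)$ converges in distribution to the law $\exp(-e^{-t})$.
\end{cor}

\section{Proofs of Theorems \ref{gumbel} and \ref{logtail}}

After two preparatory subsections the argument has four steps:
\begin{itemize}
\item[(i)] we reduce the logarithmic tail to a problem about block averages, with explicit errors, and deduce Theorem~\ref{logtail};
\item[(ii)] we compare this problem at two levels whose ratio is $1+O(1/\ln x)$;
\item[(iii)] we pass from this comparison to the much finer scale on which the tail changes by a constant factor;
\item[(iv)] we cut $\Lambda_n$ into nearly independent pieces.
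\end{itemize}
Condition (A) is in force throughout, and (B) from Section~\ref{sec:scaling} on. The letters $c,C$ denote positive constants depending only on $\pi$ and the law of $M$. We write $\P,\E$ for the field and $P,E$ for walks and diffusions.

\subsection{Random walk representation}

Put $V_z=1/M_z-1\in[0,\infty]$; we call $V$ the potential. Let $(Y_j)$ be the random walk with step law $\pi$, and $(X_t)$ the same walk jumping at rate one. Let $r_0$ bound the length of a step. Define
\[
u(z;t)=\int_0^tE_z\exp\Big(-\int_0^sV_{X_r}\,dr\Big)ds,\qquad u(z)=u(z;\infty).
\]
Integrating out the holding times gives
\begin{equation}\label{series}
u(z)=\sum_{i\ge1}E_z\prod_{j=0}^{i-1}M_{Y_j},\qquad u(z)=M_z\Big(1+\sum_y\pi(y)u(z+y)\Big).
\end{equation}
Iterating \eqref{field} we see that $R_z=q(1+u(z))$.

We write $u_D$ for the function obtained by setting $V=\infty$ outside $D$, and $u^{(\ell)}$ for the sum of the first $\ell$ terms of the series. The value $u^{(\ell)}(z)$ depends only on the sites within distance $r_0\ell$ of $z$. If $D$ contains these sites, then $u^{(\ell)}(z)\le u_D(z)\le u(z)$. Finally, let
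\[
I(v)=-\ln\P(V_0\le v),\qquad H(x)=x^\nu I(1/x),\qquad T(x)=-\ln\P(u(0)>x).
\]
Since $I(v)=-\ln p_{v/(1+v)}$, the function $H$ is regularly varying with index $\rho$, and $H(x)\ge cx^\nu$ for large $x$. The tail statement in Theorem~\ref{logtail} says that $T\sim\chi H$.

\begin{lem}\label{local}
If $\ell=x^{3\rho+4+o(1)}$, then for large $x$
\[
\P\big(u(0)-u^{(\ell)}(0)>e^{-x}\big)\le\exp(-x^{\rho+1}).
\]
\end{lem}

\begin{proof}
The mean of the $i$th term in \eqref{series} is at most $E(\E M)^{N_i}$, where $N_i$ is the number of distinct sites among $Y_0,\dots,Y_{i-1}$. Let $l=\lfloor i^{1/3}\rfloor$ be large. In each of $l-1$ consecutive time intervals of length $l^2$, the walk moves a distance at least $l$ with probability at least $c$. If it does so once, then $N_i\ge l/r_0$. As $\E M<1$, the mean of the $i$th term is at most $Ce^{-ci^{1/3}}$. Sum over $i>\ell$ and apply Markov's inequality.
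\end{proof}

Let $A_x=\sqrt x\,\mathrm{Id}$ if $m=0$. Otherwise let $A_x$ be the linear map that multiplies $m$ by $x$ and $m^\perp$ by $\sqrt x$. Then $\det A_x=x^\nu$, and $Z^x_t=A_x^{-1}X_{xt}$ converges in law to $Z$.

The process $(A_aZ_{t/a})$ has the law of $Z$. Hence replacing $(D,w)$ by $(A_aD,a^{-1}w\circ A_a^{-1})$ multiplies $\U$ by $a$ and $\int_Dw^{-\alpha}$ by $a^\rho$. It follows that $\chi<\infty$, that the constraint in \eqref{chi} may be made strict, and that for every pair
\begin{equation}\label{homog}
\int_Dw^{-\alpha}\ge\chi\,\U(D,w)^\rho .
\end{equation}

\begin{lem}\label{upper}
$\limsup_{x\to\infty}T(x)/H(x)\le\chi$.
\end{lem}

\begin{proof}
Take a pair with $\U(D,w)>1$. Exhausting $D$ from inside, we may assume that it is a finite union of balls. Consider the event that $V_z\le w(A_x^{-1}z)/x$ for all $z\in A_xD\cap\Z^d$. By the uniform convergence theorem and convergence of Riemann sums, its probability is $\exp\{-(1+o(1))H(x)\int_Dw^{-\alpha}\}$. On this event $u(0)/x$ is at least the quantity $\U(D,w)$ computed with $Z^x$ in place of $Z$.

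The exit time from an open set is lower semicontinuous, and the expected occupation measure of $Z$ is absolutely continuous. By Skorokhod's representation and Fatou's lemma, the lower limit of that quantity is at least $\U(D,w)>1$.
\end{proof}

Suppose that $\ell=x^{3\rho+4+o(1)}$ and that $B\subset\Z^d$ is non--empty with $|B|=x^{O(1)}$. The two lemmas give, for $y\asymp x$ and large $x$,
\begin{equation}\label{sandwich}
\tfrac12e^{-T(y+e^{-x})}\le\P\Big(\max_{z\in B}u^{(\ell)}(z)>y\Big)\le|B|\,e^{-T(y)} .
\end{equation}

\subsection{Blocks}

Fix an orthonormal basis of $\R^d$ whose first vector is parallel to $m$ if $m\ne0$. Cubes in the rescaled space $\R^d$ are taken with respect to this basis. For $0<h\le1$, partition $\R^d$ by the grid of half--open cubes $K$ of side $h$. We call the sets $K_x=A_xK\cap\Z^d$ the $h$--blocks. We always assume that $h\sqrt x$ is large, so that
\begin{equation}\label{count}
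|K_x|=h^dx^\nu\big(1+O(1/(h\sqrt x))\big).
\end{equation}

\begin{lem}\label{average}
If $f$ is bounded and sums to zero over every $h$--block, then for all $z$ and $t>0$
\[
\Big|E_z\int_0^{tx}f(X_s)\,ds\Big|\le C\|f\|_\infty\,x\,(h+\sqrt{ht}).
\]
\end{lem}

\begin{proof}
Let $\pi_s$ be the law of $X_s$ under $P_0$. We first note that
\begin{equation}\label{tv}
\|\pi_s-\pi_s(\cdot-y)\|_1\le C|y|/\sqrt s,\qquad y\in\Z^d.
\end{equation}
Indeed, the numbers of steps of each kind are independent Poisson variables, and the total variation distance between a Poisson$(\lambda)$ law and its unit shift is at most $C/\sqrt\lambda$. This gives \eqref{tv} for $y$ in the support of $\pi$. Any other $y$ is a signed sum of at most $C|y|$ such vectors.

Let $J=A_x[-h,h]^d\cap\Z^d$ and $y\in J$. Changing the sign of $y$ if necessary, write $y=rm+y'$ with $0\le r\le Chx$ and $|y'|\le Ch\sqrt x$, where $r=0$ if $m=0$. Since $\pi_{s+r}=\pi_s*\pi_r$, \eqref{tv} gives
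\[
\|\pi_s(\cdot-y)-\pi_{s+r}\|_1\le CE_0|X_r-y|/\sqrt s\le C\sqrt{hx/s}.
\]
Also $\|\int_0^{tx}(\pi_{s+r}-\pi_s)ds\|_1\le2r$. So $G=\int_0^{tx}\pi_s(\cdot-z)ds$ satisfies $\|G-G(\cdot-y)\|_1\le Cx(h+\sqrt{ht})$ for every $y\in J$. Finally,
\[
\Big|\sum_yG(y)f(y)\Big|=\Big|\sum_K\frac1{|K_x|}\sum_{y,y'\in K_x}(G(y)-G(y'))f(y)\Big|
\le\frac{\|f\|_\infty}{\min_K|K_x|}\sum_{y\in J}\|G-G(\cdot-y)\|_1,
\]
and $|J|\le C\min_K|K_x|$.
\end{proof}

\begin{lem}\label{crowded}
There are constants $h_0\le1\le k_0$ such that the following holds for large $x$. For any potential with $\sup_zu(z)>x/2$, some $h_0$--block has $V_z\le k_0/x$ at more than half of its sites.
\end{lem}

\begin{proof}
Otherwise $\Gamma=\{V>k_0/x\}$ fills at least half of each block. Take $t=1/40$ and apply Lemma~\ref{average} to $\mathbf1_\Gamma$ minus its block averages. If $h_0$ is small, then from any starting point the expected time spent in $\Gamma$ during $[0,tx]$ is at least $tx/4$. Hence this time is at least $tx/8$ with probability at least $1/8$.

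Choose $k_0$ with $e^{-k_0t/8}\le1/2$. Then $E_z\exp(-\int_0^{tx}V_{X_s}ds)\le15/16$ for all $z$. The Markov property gives $u\le16tx<x/2$, a contradiction.
\end{proof}

We can now see that $\chi>0$. Since $\chi$ depends only on $\pi$ and $\alpha$, we may check this for a law with $I(0+)=\infty$. Apply Lemma~\ref{crowded} with $V=\infty$ outside the ball of radius $r_0\ell$. A union bound yields
\[
\P(u^{(\ell)}(0)>x/2)\le x^{O(1)}\max_K2^{|K_x|}e^{-|K_x|I(k_0/x)/2}\le e^{-cH(x)}.
\]
By \eqref{sandwich} and Lemma~\ref{upper}, $\chi\ge c$.

\subsection{Reduction to block averages}

Let $\tau$ be a large integer, and set
\begin{equation}\label{param}
k=\tau^{2d+3},\qquad h=k^{-8},\qquad\B=[-\tau^2,\tau^2)^d,\qquad x\ge k^{30}.
\end{equation}
A \emph{profile} is a function $w$ that vanishes outside $\B$ and takes one of the values $\tau^{-3},2\tau^{-3},\dots,k$ on each grid cube of side $h$ in $\B$. Let $\zeta_x=\min(xV_0,k)$, and define
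\begin{gather*}
J_x(b)=\sup_{\lambda\ge0}\big(-\ln\E e^{-\lambda\zeta_x}-\lambda b\big),\qquad S_x(w)=x^\nu\int_\B J_x(w(y))\,dy,\\
\U_\tau(w)=\int_0^\tau Ee^{-\int_0^tw(Z_s)ds}\,dt .
\end{gather*}
On non--negative functions, $\U_\tau$ is decreasing and $\tau^2$--Lipschitz in the supremum norm. It does not depend on $x$, which will allow us to use the same profile at different levels.

\begin{pr}\label{coarse}
There is a constant $C$ such that, for all large $\tau$ and all $x$ as in \eqref{param}:
\begin{itemize}
\item[(a)] some profile $w$ satisfies $\U_\tau(w)\ge1-C/\tau$ and $S_x(w)\le T(x)+CH(x)/\tau$;
\item[(b)] every profile $w$ satisfies $T\big(x(\U_\tau(w)-C/\tau)\big)\le(1+C/\tau)S_x(w)+CH(x)/\tau$.
\end{itemize}
\end{pr}

\begin{proof}
Let $\B_x=A_x\B\cap\Z^d$ and $\tilde V=\min(V,k/x)\mathbf1_{\B_x}$. Write $\tilde u$ for the function $u$ built from $\tilde V$. Let $w_x$ be the random step function whose value on a grid cube $K$ is the average of $x\tilde V$ over $K_x$. We claim that, for every potential,
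\begin{equation}\label{compare}
|\tilde u(0;\tau x)/x-\U_\tau(w_x)|\le C/\tau .
\end{equation}

The function $f(z)=\tilde V_z-w_x(A_x^{-1}z)/x$ has zero block sums, and $|f|\le k/x$. By the Markov property and Lemma~\ref{average}, for $t\le\tau$,
\[
E_0\Big(\int_0^{tx}f(X_s)ds\Big)^2=2\int_0^{tx}E_0\Big[f(X_s)\,E_{X_s}\!\int_0^{tx-s}f(X_r)dr\Big]ds\le Ck^2\tau^2\sqrt h=C(\tau/k)^2 .
\]

Next we use the Koml\'os--Major--Tusn\'ady theorem \cite{kmt}. It couples a compensated unit rate Poisson process with a Brownian motion so that, for $t\ge2$, their distance on $[0,t]$ exceeds $C\ln t+s$ with probability at most $Ce^{-cs}$. Apply it to each kind of step. We get $\sup_{s\le\tau x}|X_s-sm-W_s|\le C\ln x$ outside an event of probability $C/x$. After rescaling, $\sup_{s\le\tau}|Z^x_s-Z_s|\le x^{-1/3}$ outside an event of probability $C/x$. (If $m\ne0$, the component of $W$ along $m$ contributes $O(\sqrt{\tau/x}\,\ln x)$.)

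Each coordinate of $Z$ is either a non--degenerate Brownian motion or a non--zero linear function of time. So the expected time in $[0,\tau]$ that $Z$ spends within $x^{-1/3}$ of the faces of the grid is at most $C\tau x^{-1/3}/h\le C\tau/k^2$. Hence $E\int_0^\tau|w_x(Z^x_s)-w_x(Z_s)|ds\le C\tau/k$. Since $e^{-s}$ is $1$--Lipschitz on $[0,\infty)$, the left side of \eqref{compare} is at most $C\tau^2/k$. This proves the claim.

We also note that, by Doob's inequality, each of $Z$ and $Z^x$ leaves $\B$ before time $\tau$ with probability at most $C\tau^{-2}$.

\smallskip
(a) Suppose that a potential has $u(z;\tau x)\le x(1-2/\tau)$ for all $z$. The integrand defining $u(z;\cdot)$ is non--increasing, so it is at most $1/\tau$ at time $\tau x$. By the Markov property, $u\le x(1-2/\tau)/(1-1/\tau)\le x-1$. Apply this with $V=\infty$ outside the ball of radius $r_0\ell$, where $\ell=\lceil x^{3\rho+4}\rceil$. Together with \eqref{sandwich}, stationarity, the inequality $\tilde V\le V$ and \eqref{compare}, it gives
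\[
e^{-T(x)}\le x^C\,\P\big(u(0;\tau x)>x(1-2/\tau)\big)\le x^C\,\P\big(\U_\tau(w_x)\ge1-C/\tau\big).
\]
Rounding $w_x$ up to a profile lowers $\U_\tau$ by at most $1/\tau$. There are at most $k^{9d}$ grid cubes in $\B$, and hence at most $\exp(x^\nu/\tau)$ profiles. So some profile $w$ has $\U_\tau(w)\ge1-C/\tau$ and
\[
-\ln\P(w_x\le w)\le T(x)+Cx^\nu/\tau.
\]
By Chernoff's bound the left side is at least $\sum_{K\subset\B}|K_x|J_x(w(K))$. Now use \eqref{count} and $T\le CH$.

\smallskip
(b) For $b>0$, some exponential tilt of the law of $\zeta_x$ (possibly the trivial one) has mean at most $b$ and relative entropy $J_x(b)$. By Chebyshev's inequality, the average of $|K_x|$ independent tilted variables exceeds $b+\tau^{-3}$ with probability at most $k^2\tau^6/|K_x|\le1/\tau$. We apply in each block the entropy inequality $-\ln\P(F)\le(\mathrm{Ent}(\P'|\P)+\ln2)/\P'(F)$, with $\P'$ the tilted law. For the event $\Omega=\{w_x\le w+\tau^{-3}\}$ this gives
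\begin{equation}\label{cramer}
-\ln\P(\Omega)\le(1+C/\tau)S_x(w)+Cx^\nu/\tau .
\end{equation}
Let $\psi=\tilde u_{\B_x}$. By \eqref{compare} and the exit estimate, $\psi(0)\ge x(\U_\tau(w)-C/\tau)$ on $\Omega$.

It remains to remove the truncation of the potential. On $\B_x$ we have $(1+\tilde V_z)\psi(z)=1+\sum_y\pi(y)\psi(z+y)$, and $\psi=0$ elsewhere. Summing over $\B_x$ gives $\sum_z\tilde V_z\psi(z)\le|\B_x|$. Put
\[
D=\{\psi>x/\tau\},\qquad\Gamma=\{z\in D:\ V_z>k/x\}.
\]
Then $|\Gamma|\le\tau|\B_x|/k\le Cx^\nu/\tau^2$. There are at most $\exp(Cx^\nu\tau^{-2}\ln\tau)$ subsets of $\B_x$ of this size. So for some fixed such set $\Gamma_0$,
\[
\P(\Omega,\ \Gamma=\Gamma_0)\ge e^{-Cx^\nu/\tau}\,\P(\Omega).
\]

Resample the potential on $\Gamma_0$ independently, which does not change its law. All the new values are at most $k/x$ with probability at least $e^{-|\Gamma_0|I(1/x)}\ge e^{-CH(x)/\tau}$. If this happens on $\Omega\cap\{\Gamma=\Gamma_0\}$, the new potential is at most $\tilde V$ on $D$. The new value of $u(0)$ is then at least $\tilde u_D(0)$, and $\tilde u_D(0)\ge\psi(0)-x/\tau$ by the strong Markov property at the exit from $D$. With \eqref{cramer} this proves (b).
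\end{proof}

\subsection{Logarithmic tail}\label{sec:log}

Here we finish the proof of Theorem~\ref{logtail}. Fix $\tau$ and let $x\to\infty$. We first show that
\begin{equation}\label{onesite}
\liminf_{x\to\infty}\frac{J_x(b)}{I(1/x)}\ge(1-\eps_\tau)\,b^{-\alpha},\qquad0<b\le k/\tau,
\end{equation}
where $\eps_\tau\to0$ as $\tau\to\infty$. Suppose that $I(0+)=\infty$. Splitting $[0,k)$ into finitely many short intervals shows that, for $\lambda>0$,
\[
\liminf_{x\to\infty}\frac{-\ln\E e^{-\lambda I(1/x)\zeta_x}}{I(1/x)}\ge\min\Big\{\lambda k,\ \inf_{s>0}(\lambda s+s^{-\alpha})\Big\}.
\]
If $\alpha>0$ and $\tau\ge1+1/\alpha$, the choice $\lambda=\alpha b^{-\alpha-1}$ gives the lower bound $b^{-\alpha}$ in \eqref{onesite}. If $\alpha=0$, the choice $\lambda=1/k$ gives $1-1/\tau$. Suppose instead that $I(0+)<\infty$. Then $\alpha=0$, and $\zeta_x$ converges to a variable equal to $0$ with probability $e^{-I(0+)}$ and to $k$ otherwise. Taking $\lambda=\sqrt\tau/k$ in the definition of $J_x$ gives \eqref{onesite} again.

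Let $w$ be any of the finitely many profiles with $\U_\tau(w)\ge1-C/\tau$. Let $\hat w$ equal $w$ on $\B$ and $k$ elsewhere, and put
\[
\psi(y)=E\int_0^\infty e^{-\int_0^t\hat w(y+Z_s)ds}\,\mathbf1_\B(y+Z_t)\,dt .
\]
By dominated convergence $\psi$ is continuous and vanishes at infinity. By the exit estimate, $\psi(0)\ge1-C/\tau$. Reversing time, we obtain
\[
\int\hat w\psi=\int_\B E\int_0^\infty\hat w(y-Z_t)\,e^{-\int_0^t\hat w(y-Z_s)ds}\,dt\,dy\le|\B| .
\]
The set $D=\{\psi>1/\tau\}$ is bounded and open, and $\U(D,\hat w)\ge\psi(0)-1/\tau$. The part of $D$ where $\hat w>k/\tau$ has volume at most $\tau^2|\B|/k\le C/\tau$, and $\hat w^{-\alpha}\le1$ there. So \eqref{homog} gives
\[
\int_{\B\cap\{w\le k/\tau\}}w^{-\alpha}\ge\chi(1-C/\tau)^\rho-C/\tau .
\]
Combine this with \eqref{onesite} and Proposition~\ref{coarse}(a), and let $\tau\to\infty$. In view of Lemma~\ref{upper}, we get $T\sim\chi H$.

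We turn to the almost sure statement. For $a>1$ we have $\P(\max_{\Lambda_n}u>ax_n)\le n^{d(1-a^\rho)+o(1)}$. This is summable along powers of two, the maximum increases with $n$, and $x_n$ is slowly varying.

For $a<1$ take $\ell=\lceil x_n^{3\rho+4}\rceil$. There are $n^{d-o(1)}$ disjoint lattice balls of radius $r_0\ell$ in $\Lambda_n$. By \eqref{sandwich}, the values of $u^{(\ell)}$ at their centers exceed $ax_n$ independently, each with probability $n^{-da^\rho+o(1)}$. The probability that none does is summable in $n$. By the Borel--Cantelli lemma,
\begin{equation}\label{as}
\max_{\Lambda_n}u\sim\max_{\Lambda_n}u_{\Lambda_n}\sim x_n\quad\text{almost surely}.
\end{equation}

Finally, if $\alpha=0$, letting $w\downarrow0$ shows that $\chi=\inf\{|D|:E\sigma_D>1\}$. By Talenti's comparison theorem \cite{tal}, among bounded open sets of given volume the mean exit time of standard Brownian motion is largest for a ball centered at the starting point. For radius $r$ it equals $r^2/d$. If $m=0$, the change of variables $\Sigma^{1/2}$ now gives the stated value of $\chi$. \qed

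\subsection{Scaling of the tail}\label{sec:scaling}

From now on (B) holds. The substitution $\delta=v/(1+v)$ replaces $g$ by an asymptotically equivalent function, which we still call $g$. Thus, as $v\to0$,
\begin{equation}\label{Itilde}
I(v)=\tilde I(v)+o(1),\qquad\tilde I(v)=\mathrm{const}+\int_v^1g(s)\frac{ds}s .
\end{equation}
Karamata's theorem and the asymptotic monotonicity of $g$ give, for small $v$,
\begin{equation}\label{gfacts}
g(v)/\tilde I(v)\to\alpha,\qquad c\ln(1/v)\le\tilde I(v)\le Cg(v)\ln(1/v).
\end{equation}

\begin{pr}\label{scaling}
If $\theta=O(1/\ln x)$, then $T(xe^\theta)=T(x)\big(1+\rho\theta+o(1/\ln x)\big)$.
\end{pr}

\begin{proof}
It suffices to prove the upper bound, since the two levels can be interchanged. Take $\tau=\lceil\ln^2x\rceil$ and let $w$ be given by Proposition~\ref{coarse}(a). With the constant $C$ of that proposition, put $y=xe^\theta/(1-2C/\tau)$. Then $\ln(y/x)=\theta+o(1/\ln x)$. Part (b) at level $y$, with the same $\tau$, gives
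\[
T(xe^\theta)\le(1+C/\tau)S_y(w)+CH(y)/\tau .
\]
Since $T\asymp H$ and $|\B|=(2\tau^2)^d$, it is enough to show that, uniformly in $b>0$,
\begin{equation}\label{Jscale}
J_y(b)\le\big(1+\alpha\theta+o(1/\ln x)\big)J_x(b)+\tau^{-2d-1}.
\end{equation}

By \eqref{Itilde} and \eqref{gfacts}, on $(0,2k/x]$ we have $I=\tilde I\,(1+o(1/\ln x))$, and the derivative of $\ln\tilde I$ with respect to $\ln v$ is $-\alpha+o(1)$. Hence there is $r=1+\alpha\theta+o(1/\ln x)$ such that $I(s/y)\le rI(s/x)$ for all $0<s<k$. Let $F$ be the distribution function of $\zeta=\zeta_x$, and let $\zeta'$ have distribution function $F^r$. Then $\zeta_y$ is stochastically smaller than $\zeta'$, so
\[
J_y(b)\le\sup_{\lambda\ge0}\big(-\ln\E e^{-\lambda\zeta'}-\lambda b\big).
\]

Suppose that $r\le1$. The function $\varphi(s)=\P(e^{-\lambda\zeta}\ge s)$ is non--increasing, so $\int_0^s\varphi\ge s\varphi(s)$. As in the usual comparison of Lorentz norms,
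\[
\big(\E e^{-\lambda\zeta}\big)^r=\int_0^1r\Big(\int_0^s\varphi\Big)^{r-1}\varphi(s)\,ds\le\int_0^1rs^{r-1}\varphi(s)^r\,ds=\E e^{-r\lambda\zeta'} .
\]
Therefore $J_y\le rJ_x$.

Suppose that $r>1$. Put $\kappa=1-(\ln x)^{-1/2}$ and $r'=1+(r-1)/\kappa$, so that $r'=1+\alpha\theta+o(1/\ln x)$. H\"older's inequality, followed by the inequality of measures $F^{r-1}dF\le d(F^r)$, gives
\[
\big(\E e^{-\lambda\zeta}\big)^{r'}\le\E\big[e^{-r'\lambda\zeta}F(\zeta)^{r-1}\big]\big(\E F(\zeta)^{-\kappa}\big)^{r'-1}\le\E e^{-r'\lambda\zeta'}\,\big(\E F(\zeta)^{-\kappa}\big)^{r'-1}.
\]
Thus $J_y\le r'J_x+(r'-1)\ln\E F(\zeta)^{-\kappa}$. Since $F(k)=1$ and $F(k-)\le x^{-c}$,
\[
\E F(\zeta)^{-\kappa}\le1+\int_0^{F(k-)}s^{-\kappa}ds\le1+\sqrt{\ln x}\;e^{-c\sqrt{\ln x}}\le1+\tau^{-2d-1}
\]
for large $x$. This proves \eqref{Jscale}.
\end{proof}

\subsection{Ratios of tail probabilities}

Proposition~\ref{scaling} describes the tail only up to a factor $\exp(o(H(x)/\ln x))$. The next result removes this factor. The idea is to assign to each site of the favorable region the first order effect of moving its potential. Moving all sites at once, and comparing with Proposition~\ref{scaling}, determines the average effect. Moving a small random sample of sites then produces a known effect at a bounded cost.

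\begin{pr}\label{ratio}
Let $x\to\infty$ along any sequence, with $\ell=x^{3\rho+4+o(1)}$ and non--empty sets $B$ of size $x^{O(1)}$. Put $\Phi=\max_{z\in B}u^{(\ell)}(z)$. Then, for every real $t$,
\[
\P\big(\Phi>xe^{t/(\rho T(x))}\big)\sim e^{-t}\,\P(\Phi>x).
\]
\end{pr}

\begin{proof}
Write $T=T(x)$, $s_x=I(1/x)/\ln x$ and $t_x=x^\nu s_x$. By \eqref{gfacts}, $s_x\ge c$. By \eqref{sandwich} and Proposition~\ref{scaling},
\begin{equation}\label{macro}
\P\big(\rho T\ln(\Phi/x)>t\big)=e^{-T-t+o(t_x)}\qquad\text{for }t=O(t_x).
\end{equation}
Let $B^+$ be the set of sites within distance $r_0\ell$ of $B$. Realize the potential on $B^+$ as $V_z=v(\eta_z)$, where the $\eta_z$ are iid standard exponential variables and $v(\eta)=\inf\{s:I(s)\le\eta\}$. Then $V_z\le s$ if and only if $\eta_z\ge I(s)$.

\smallskip
\emph{Step 1: the sites to be moved.}
Put $e_1=I(k_0/x)\asymp I(1/x)$. Call an $h_0$--block crowded if more than half of its sites lie in $B^+$ and have $\eta_z\ge e_1/4$. Blocks are crowded independently, each with probability at most $2^{|K_x|}e^{-|K_x|e_1/8}\le e^{-cT}$, and only $x^{O(1)}$ of them meet $B^+$. So there is a constant $j$ such that the probability of more than $j$ crowded blocks is at most $e^{-2T}$.

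Let $U$ be the set of sites of $B^+$ in crowded blocks. By \eqref{macro}, conditionally on $\Phi>x$ we have $|U|\le Cx^\nu$ with probability tending to one.

The interval $[e_1/2,e_1]$ contains at least $c\ln x$ disjoint windows $[e_0-s_x,e_0+s_x]$. Condition on $\Phi>x$ and $|U|\le Cx^\nu$. For one of the windows, the expected number of $z\in U$ with $\eta_z$ in the window is then at most $Cx^\nu/\ln x$. Fix this window; its center $e_0$ is not random.

Let $\Omega$ be the event that $\Phi>x$, that $|U|\le Cx^\nu$, and that at most $x^\nu/\sqrt{\ln x}$ sites of $U$ have $\eta_z$ in the window. By Markov's inequality, $\P(\Omega)\sim\P(\Phi>x)$. Define
\[
\A=\{z\in U:\ \eta_z\ge e_0\}.
\]
Lemma~\ref{crowded}, applied with $V=\infty$ outside $B^+$, shows that $cx^\nu\le|\A|\le Cx^\nu$ on $\Omega$.

A \emph{move} adds the same number $s$, with $|s|\le s_x$, to $\eta_z$ for all $z$ in a set $\A'\subset\A$. Since $s_x=o(e_1)$, a move does not change $U$. For fixed $\A'$ and $s$ it is a translation that multiplies probabilities by $e^{-s|\A'|}$.

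\smallskip
\emph{Step 2: the effect of a move.}
By \eqref{Itilde}, $\tilde I(v(\eta))=\eta+o(1)$ as $\eta\to\infty$. Since $v(e_1/4)\ge k_0/x$, it follows from \eqref{gfacts} and the asymptotic monotonicity of $g$ that $g(v(\eta))\ge cs_x$ for all $\eta\ge e_1/4$. Uniformly for $\eta\ge e_0$ and $|s|\le s_x$, we have
\[
\int_{v(\eta+s)}^{v(\eta)}g(r)\frac{dr}r=s+o(1).
\]
Divide by $g(v(\eta))$, and use that $g(rv)/g(v)\to r^{-\alpha}$ uniformly for $r\in[1/2,2]$ as $v\to0$. We obtain a constant $\eps_0\in(0,1)$ and a positive function $\iota=\iota(x)\to0$ such that, with $a(\eta)=v(\eta)/g(v(\eta))$,
\[
|v(\eta)-v(\eta+s)-s\,a(\eta)|\le\omega(s)\,|s|\,a(\eta),\qquad\omega(s)=C\Big(\iota+\frac\iota{|s|}+\frac{|s|}{s_x}\Big),
\]
whenever $\eta\ge e_0$ and $0<|s|\le\eps_0s_x$.

Each $u^{(\ell)}(z)$ is a positive combination of products of factors $(1+V_y)^{-1}$. It is therefore a decreasing, log--convex function of $(V_y)_{y\in\A}$. On $\Omega$, let $z_*$ be the first maximizer in the definition of $\Phi$, in some fixed order, and set
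\[
\gamma_z=-\rho T\,a(\eta_z)\,\frac{\partial\ln u^{(\ell)}(z_*)}{\partial V_z}\ge0,\qquad z\in\A .
\]
A convex function lies above its tangent plane. So, for either sign of $s$ with $0<|s|\le\eps_0s_x$, the value $\Phi'$ after the move satisfies
\begin{equation}\label{gain}
\rho T\ln(\Phi'/x)>\big(s-\omega(s)|s|\big)\sum_{z\in\A'}\gamma_z .
\end{equation}

\smallskip
\emph{Step 3: large moves.}
We use the following observation. Suppose that on an event $\Omega'\subset\Omega$ we make a move, with $\A'$ depending on the configuration and $s$ determined by $\A'$. Suppose also that, for some non--random $t=O(t_x)$ and some fixed $\kappa>0$,
\begin{itemize}
\item $s|\A'|\le t$;
\item each configuration has at most $e^{o(t_x)}$ preimages;
\item $\rho T\ln(\Phi'/x)>t+\kappa t_x$.
\end{itemize}
Summing over the possible sets $\A'$ shows that the image of $\Omega'$ has probability at least $e^{-t-o(t_x)}\P(\Omega')$. By \eqref{macro}, it has probability at most $e^{-t-\kappa t_x+o(t_x)}\P(\Omega)$. Hence $\P(\Omega'\,|\,\Omega)\to0$.

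Let $\bar\gamma=|\A|^{-1}\sum_{z\in\A}\gamma_z$. We claim that, in probability under $\P(\cdot\,|\,\Omega)$, and for any non--random $N=N(x)\to\infty$,
\begin{equation}\label{lln}
\bar\gamma\to1,\qquad\frac1{|\A|}\sum_{z\in\A}\gamma_z\mathbf1\{\gamma_z>\sqrt N\}\to0 .
\end{equation}

Fix $0<\theta<1/3$. Take $\A'=\A$, $t=\pm\eps t_x$ and $s=t/|\A|$. The constant $\eps>0$ is chosen so small that $|s|\le\eps_0s_x$ and $\omega(s)\le\theta$ for large $x$.

We count preimages. After the move, the original set $\A$ consists of all sites of $U$ with values at least $e_0$, and some of those with values in $[e_0-s_x,e_0)$. All sites of the latter kind were in the window before the move, so there are at most $x^\nu/\sqrt{\ln x}$ of them. The number of preimages is thus $e^{o(t_x)}$.

On $\{\bar\gamma>1+3\theta\}$ use $t>0$, and on $\{\bar\gamma<1-3\theta\}$ use $t<0$. In both cases the right side of \eqref{gain} is at least $t+\theta|t|$. The observation gives the first part of \eqref{lln}.

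For the second part, consider the event that $\bar\gamma\le2$ and that the second average in \eqref{lln} exceeds $\theta$. The set $\A'=\{z\in\A:\gamma_z>\sqrt N\}$ then has at most $Cx^\nu/\sqrt N$ elements. Move it by $s=\eps s_x$, with $\eps\le\eps_0$ so small that $\omega(s)\le1/2$. Then $s|\A'|=o(t_x)$, and $U$ has only $e^{o(x^\nu)}$ subsets of this size. The right side of \eqref{gain} is at least $c\eps\theta t_x$. The observation applies again, and \eqref{lln} is proved.

\smallskip
\emph{Step 4: small moves.}
Fix $t$ and a non--zero $t'>t$. Let the integer $N$ tend to infinity so slowly that $N\iota\to0$ and $N/\sqrt{\ln x}\to0$. Choose $\A'$ uniformly among the $N$--element subsets of $\A$, and move it by $s=t'/N$. Then $\omega(s)\to0$.

Given the configuration, the average of $\gamma_z\mathbf1\{\gamma_z\le\sqrt N\}$ over $\A'$ has variance at most $\bar\gamma/\sqrt N$. By \eqref{lln} and the inequalities of Chebyshev and Markov, $N^{-1}\sum_{z\in\A'}\gamma_z\to1$ in probability, conditionally on $\Omega$. The probability that $\A'$ contains a site whose value is in the window is $O(N/\sqrt{\ln x})$.

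Call the pair $(\eta,\A')$ good if $\eta\in\Omega$, $\A'\subset\A$, the move leaves $\A$ unchanged, and $\rho T\ln(\Phi'/x)>t$. By \eqref{gain} and the last paragraph, the pair is good with conditional probability tending to one. Summing over $N$--element sets $\A'\subset B^+$, we get
\begin{align*}
\P\big(\rho T\ln(\Phi/x)>t\big)&\ge\sum_{\A'}\E\Big[\tbinom{|\A|}N^{-1};\ \A'\subset\A,\ \rho T\ln(\Phi/x)>t\Big]\\
&\ge e^{-t'}\sum_{\A'}\E\Big[\tbinom{|\A|}N^{-1};\ (\eta,\A')\text{ is good}\Big]=(e^{-t'}+o(1))\,\P(\Omega).
\end{align*}
Letting $t'\downarrow t$, we find that for every real $t$
\[
\liminf\frac{\P(\Phi>xe^{t/(\rho T(x))})}{\P(\Phi>x)}\ge e^{-t}.
\]

The hypotheses on $\ell$ and $B$ also hold at the level $x'=xe^{t/(\rho T(x))}$, and $T(x')\sim T(x)$. Apply the last inequality at $x'$, with any number greater than $-t$ in place of $t$. This gives $\liminf\P(\Phi>x)/\P(\Phi>x')\ge e^t$, which is the matching bound.
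\end{proof}

By monotonicity the convergence in Proposition~\ref{ratio} is locally uniform in $t$. Taking $B=\{0\}$, and using Lemma~\ref{local} and $R_0=q(1+u(0))$, we obtain \eqref{marginal}.

\subsection{Maxima over large cubes}

We now complete the proof of Theorem~\ref{gumbel}. Take
\[
\ell=\lceil x_n^{3\rho+4}\rceil,\qquad B=\{1,\dots,\ell^2\}^d,\qquad N_n=|\Lambda_n|/|B|,\qquad\Phi=\max_Bu^{(\ell)},
\]
and define
\begin{equation}\label{bn}
y_n=\inf\{y:\ \P(\Phi>y)\le1/N_n\},\qquad b_n=q(1+y_n).
\end{equation}
By \eqref{sandwich} and $T\sim\chi H$, we have $y_n\sim x_n$ and $T(y_n)\sim d\ln n$. Also $N_n\P(\Phi>y_n)\le1<N_n\P(\Phi>y)$ for $y<y_n$. So Proposition~\ref{ratio} shows first that $N_n\P(\Phi>y_n)\to1$, and then that
\[
N_n\P(\Phi>y_n(t))\to e^{-t},\qquad\text{where}\quad y_n(t)=y_n\Big(1+\frac t{\rho\,d\ln n}\Big).
\]

Tile $\Z^d$ by translates of $B$. There are $(1+o(1))N_n$ tiles inside $\Lambda_n$, and $o(N_n)$ other tiles meet it. Remove from each tile the $2d$ boundary slabs of thickness $\lceil r_0\ell\rceil$, and call the rest its core.

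Let $\eps_n$ be the probability that $u^{(\ell)}$ exceeds $y_n(t)$ somewhere in a given slab. The cube $B$ contains $j\ge c\ell$ translates of this slab on which the maxima are independent. Hence $1-(1-\eps_n)^j\le\P(\Phi>y_n(t))$, and $\eps_n=o(1/N_n)$.

It follows that, with probability tending to one, all exceedances of $y_n(t)$ by $u^{(\ell)}$ in $\Lambda_n$ lie in cores of interior tiles. These cores contain exceedances independently, each with probability $(e^{-t}+o(1))/N_n$. Thus
\[
\P\Big(\max_{\Lambda_n}u^{(\ell)}\le y_n(t)\Big)\to\exp(-e^{-t}),
\]
and the same holds for the maximum over the cores of interior tiles.

Since $\ln n=x_n^{\rho+o(1)}$, Lemma~\ref{local} shows that, with probability tending to one, $\max_{\Lambda_n}(u-u^{(\ell)})\le e^{-x_n}=o(y_n/\ln n)$. Moreover $u_{\Lambda_n}\le u$ everywhere, and $u^{(\ell)}\le u_{\Lambda_n}$ on the cores of interior tiles. Therefore
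\begin{equation}\label{final}
\lim_n\P\Big(\max_{\Lambda_n}u\le y_n(t)\Big)=\lim_n\P\Big(\max_{\Lambda_n}u_{\Lambda_n}\le y_n(t)\Big)=\exp(-e^{-t}).
\end{equation}
As $R=q(1+u)$, Theorem~\ref{gumbel} follows. \qed

\begin{proof}[Proof of Corollary~\ref{landscape}]
Let $\pi$ be the step law of simple random walk, and put $V=\xi/(2d)$. By \eqref{series}, $2dL_n=u_{\Lambda_n}$. Condition (A) holds with $\alpha=0$, and (B) holds in the second case. Here $\rho=d/2$ and $\Sigma=\mathrm{Id}/d$, so $\chi=\omega_d$. In the two cases we may take, respectively,
\[
x_n=\Big(\frac{d\ln n}{\omega_d\,|\ln\P(\xi_0=0)|}\Big)^{2/d}\qquad\text{and}\qquad x_n=\Big(\frac{d^2\ln n}{2\beta\,\omega_d\ln\ln n}\Big)^{2/d}.
\]
Theorem~1 of \cite{sm}, which rests on \cite{bk01}, states that $\lambda_nx_n\to\mu_d$ almost surely for these sequences. With \eqref{as} this gives (i). Part (ii) is \eqref{final}, with $l_n=y_n/(2d)$.
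\end{proof}

\section{Remarks}

{\bf1.} The centering $b_n$ is the quantile \eqref{bn}, and we have determined it explicitly only to first order. If $p_\delta$ is regularly varying with index $\beta>0$, then
\[
b_n\sim q\Big(\frac{\nu\,d\ln n}{\chi\,\beta\ln\ln n}\Big)^{1/\nu},\qquad a_n=\frac{\nu\,d\ln n}{b_n}.
\]
In the plane, the maxima are thus of order $\ln n/\ln\ln n$ without drift, and of order $(\ln n/\ln\ln n)^{2/3}$ with any non--zero drift.

For $d=1$ and $m\ne0$, the substitution $s=\exp(-\int_0^tw(Z_r)dr)$ and H\"older's inequality give $\chi=|m|(1+1/\alpha)^\alpha$, read as $|m|$ when $\alpha=0$. For \eqref{classical} this agrees with the constant found by Ko{\l}odziejek \cite{k17}.

{\bf2.} In general $b_n$ cannot be replaced by the centering of an iid field with the same marginal law. Take simple random walk on $\Z$ and assume (B) with $\alpha<1/2$, so that $a_n\to0$. By \eqref{field}, the sequence $R_z+qz^2$ is convex. Let $j_n=\lfloor a_n^{-1/2}\rfloor$. If $R_z>b_n$, then for each $1\le j\le j_n$ one of $R_{z\pm j}$ exceeds $b_n-q/a_n$. Hence
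\[
j_n\,\P(R_n^*>b_n)\le(|\Lambda_n|+2j_n)\,\P(R_0>b_n-q/a_n).
\]
Theorem~\ref{gumbel} now gives $|\Lambda_n|\P(R_0>b_n)\to\infty$. So the extremal index is zero, although the limit is of type~I and $M$ has no atom at $1$.

{\bf3.} Condition (A) is not enough for Theorem~\ref{gumbel}, even if $\P(M=0)=0$. Consider \eqref{classical} with $q=1$ and $\P(M=1)=p=1-\P(M=\eps)$, where $0<p<1$ and $\eps>0$ is small. This law satisfies the hypotheses of \cite{hit}. We have $R_0\stackrel d=N+\eps R_0$, with $N$ independent of $R_0$ and $\P(N>j)=p^j$ for integers $j\ge0$.

The variable $R_0$ increases with $\eps$ and has an exponential moment \cite{gg}. So, for small $\eps$ and uniformly in $s\in[0,1]$,
\[
\P(R_0>j+s)\sim p^j\,\E p^{\lfloor s-\eps R_0\rfloor},\qquad j\to\infty.
\]
In particular $\P(R_0>x+1)/\P(R_0>x)\to p$. For a law in the Gumbel domain this would force $\P(R_0>j+\frac34)/\P(R_0>j+\frac14)\to\sqrt p$. But the limit of this ratio tends to $1$ as $\eps\to0$. For small $\eps$, the associated independent sequence therefore has no type~I limit, and the argument of \cite[Section~3.1]{hit} needs a further assumption.

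{\bf4.} Our proof of the Gumbel limit does not cover an atom at $1$, and neither theorem covers rapidly varying $-\ln p_\delta$, as in the last example of \cite{hit}. We have not solved the variational problem \eqref{chi} when $m\ne0$ and $d\ge2$, or when $m=0$ and $\alpha>0$.

\end{document}
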